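# Denoising Flows on Networks: A Computational Barrier to Minimax Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In flow denoising, every edge of a network carries an unknown amount of flow, and we observe each amount with Gaussian noise. Conservation and capacity constraints tie the amounts together, and an estimator should use them to reduce its error. Chatterjee and Lafferty showed that least squares can miss the minimax rate on trees and asked for an efficient estimator that attains it. Wang recently gave one for every tree.

We show that no such estimator exists for networks with capacities. Under the randomized Exponential Time Hypothesis, no polynomial-time estimator comes within a constant factor of the minimax risk on all acyclic networks. Even a factor $O((\log\log m)^{1/6})$ is impossible, where $m$ is the number of edges. This holds although every edge is observed, the noise level is known, the output is unrestricted, and the constraints are totally unimodular. The same barrier applies to nonnegative two-way tables with known margins and structural zeros, and to approximating the minimax risk itself.

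A second reduction gives a larger gap. Under a sparse version of the planted dense subgraph hypothesis, the unavoidable factor is at least $(\log m)^{1/2-o(1)}$.

## 1 Introduction

Measurements on a network are linked by conservation laws. The traffic entering a junction equals the traffic leaving it, and no road carries more than its capacity. Noisy counts and independently produced forecasts violate these relations. The usual remedy is to replace them by the nearest feasible flow, which takes polynomial time.

The nearest feasible flow need not be a good estimate. Chatterjee and Lafferty [8] proved that on some trees least squares misses the minimax rate by a power of the size of the tree. Their better estimator searches over a net, and they left an efficient construction open [8, Remark 2.4]. Wang [22] has now determined the minimax rate on every tree and attained it efficiently. A similar question stands for convex constraints in general, where the rate is known [16] but efficient near-optimal estimators are available only for particular families [11, 17, 18, 23].

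Networks are the natural next case. Their constraints are explicit, sparse and totally unimodular, and both linear and least squares optimization over them are easy. We prove that, under standard complexity assumptions, minimax estimation over them is nevertheless intractable:

1. Under the randomized Exponential Time Hypothesis, no efficient estimator is within a factor $O((\log\log m)^{1/6})$ of the minimax risk on all capacitated acyclic networks (Theorem 3).
2. Under the same hypothesis, the minimax risk cannot be efficiently approximated within that factor (Corollary 4).
3. The barrier persists when the only constraints are nonnegativity and known row and column totals (Corollary 5).
4. An efficient estimator within a factor $(\log m)^{1/2-\varepsilon}$ of the minimax risk would detect planted dense subgraphs far below the log-density threshold (Theorem 6 and Corollary 7).

Both reductions build a network whose flows all lie close to a hidden subspace of small dimension, while one flow has large norm. Someone who knows the subspace can estimate well, so the minimax risk is small. Any estimator that matches this risk reveals that the large flow exists.

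Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 state the worst-case and average-case results. Sections 6 and 7 give open questions and conclusions. All proofs are in Appendices A and B.

## 2 Background and Related Work

The minimax rate for a Gaussian mean in a bounded convex set is determined by local metric entropy [16]. Least squares can be far from this rate [20]. Efficient estimators within constant or logarithmic factors are known for hyperrectangles and related bodies [11], linear images of $\ell_1$ balls [23], certain type-2 bodies [17], symmetric norm balls [18], and tree flows [22].

Computational lower bounds in statistics have mostly concerned nonconvex structure. Examples are sparse principal components [3], planted submatrices [15], and regression with a sparse output [24]. We know of no earlier lower bound for flow polytopes or any other totally unimodular model.

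Maximizing the Euclidean norm over a general polytope is hard to approximate [6]. That fact alone says nothing about estimation, because a polytope with many long vectors has a large minimax risk and asks little of an estimator. Our constructions must control every feasible flow, including in the instances where a long one exists.

The worst-case reduction uses several ideas from probabilistically checkable proofs. Row–column tests and division by a vanishing polynomial come from [19, 2]. Encoding long vectors in parallel is used in recent parameterized inapproximability results [12, 1]. Taking far more columns than rows is in the spirit of Lin's one-sided gap for bicliques [14]. The average-case reduction produces Gaussian data by rejection sampling, as in [5]. The new ingredients are the networks, in which capacities penalize repeated concentration of flow away from a hidden solution, and their use against estimators.

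## 3 Denoising Flows on Networks with Capacities

All norms are Euclidean and all logarithms are natural.

**Definition 1 (Network, Flow).** A network $\mathcal N$ is a directed acyclic graph with $m$ edges, a source with no incoming edge, a sink with no outgoing edge, and rational capacities $c_e>0$. A flow is a vector $x\in\mathbb R^m$ with $0\le x_e\le c_e$ whose inflow equals its outflow at every other node. The set of flows is $K(\mathcal N)$.

Every flow is a nonnegative combination of source–sink paths. We write such a combination as a measure $\mu$ on paths.

**Definition 2 (Minimax Risk).** We observe $Y=\theta+\sigma Z$, where $\theta\in K(\mathcal N)$ and $Z\sim N(0,I_m)$. The minimax risk is
$$R^*(\mathcal N,\sigma)=\inf_{\hat\theta}\ \sup_{\theta\in K(\mathcal N)}\mathbb E\|\hat\theta(Y)-\theta\|^2 .$$

**Definition 3 (Efficient Estimator, Ratio).** An efficient estimator is a randomized polynomial-time algorithm that receives $\mathcal N$, a rational $\sigma^2$, and $Y$, and returns any vector in $\mathbb Q^m$. Let $\rho\ge1$ be a nondecreasing function. The estimator has ratio $\rho$ if its worst-case risk is at most $\rho(m)R^*(\mathcal N,\sigma)$ for all $\mathcal N$ and $\sigma$.

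An efficient estimator reads polynomially many digits of $Y$. Our reductions can sample these digits to total variation error $2^{-B}$ with overhead polynomial in $B$. We therefore describe them with exact Gaussians.

**Problem 1 (Minimax Flow Denoising).** Is there an efficient estimator with ratio $O(1)$?

## 4 Hardness of Minimax Flow Denoising

> **Algorithm 1: Norm Test**
>
> **Input:** network $\mathcal N$, variance $\sigma^2$, threshold $\eta$, data $Y$.
>
> 1. Run the estimator on $(\mathcal N,\sigma^2,Y)$ to obtain $\hat\theta$.
> 2. Compute the flow $\tilde\theta\in K(\mathcal N)$ nearest to $\hat\theta$.
> 3. Accept if $\|\tilde\theta\|^2>\eta$.

Both reductions use the estimator only through Algorithm 1. Step 2 is least squares reconciliation with box constraints [21], written in edge variables. It is a convex quadratic program, so it can be solved exactly in polynomial time [25].

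### 4.1 From Estimators to Tests

**Lemma 1 (Norm Test).** *Let the estimator have ratio $\rho=\rho(m)$.*

1. *If every flow has squared norm at most $\eta$, Algorithm 1 never accepts.*
2. *Suppose every flow is within squared distance $\eta$ of a subspace $\mathcal V$ with $\sigma^2\dim\mathcal V\le\eta$. If $Y=\theta+\sigma Z$ for a flow with $\|\theta\|^2\ge32\rho\eta$, Algorithm 1 accepts with probability at least $0.9$.*

The algorithm is not given $\mathcal V$. The subspace serves only to bound the risk that the estimator must match.

### 4.2 Hiding a Flow in a Network

**Theorem 2 (Hidden Flow).** *Fix $C>0$. Let $\varphi$ be a 3-CNF formula with $N$ variables, at most $CN$ clauses, and at most one satisfying assignment. Let $N$ be large and put $T=\lfloor(\log N)^{0.18}\rfloor$. In time $2^{o(N)}$ one can construct a network $\mathcal N$ and an integer $\Delta=N^{o(1)}$ with the following properties.*

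1. *If $\varphi$ is unsatisfiable, every flow has squared norm at most $6$.*
2. *If $\varphi$ is satisfiable, every flow is within squared distance $6$ of one subspace of dimension at most $\Delta$. Moreover, some flow $\theta^*$ satisfies $T+1\le\|\theta^*\|^2\le T+7$.*

The network has $T+1$ stages. Each stage consists of long parallel paths, called gates, labelled by pieces of an encoded assignment. A stage contributes a constant to the squared norm only if the flow concentrates on few of its gates. This is easy to arrange at any single stage.

However, the capacities force a well-filled gate to draw its flow from many different predecessors. If the flow was also concentrated at an earlier stage, these predecessors carry labels from a short list. Their agreement then identifies the satisfying assignment.

### 4.3 Hardness of Estimation

The randomized Exponential Time Hypothesis (rETH) states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

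**Theorem 3 (No Efficient Minimax Estimator).** *Under rETH, no efficient estimator has ratio $O((\log\log m)^{1/6})$. In particular, the answer to Problem 1 is negative.*

The reduction does not know $\theta^*$, so it cannot sample data centred there. It feeds the estimator pure noise instead. Because $\Delta$ is small, noise passes for such data often enough.

**Corollary 4 (Hardness of the Risk).** *Under rETH, no polynomial-time algorithm approximates $R^*(\mathcal N,\sigma)$ within a factor $O((\log\log m)^{1/6})$.*

### 4.4 Relationship to Tables with Known Margins

A table model specifies a set of cells in a two-way table, together with all row and column totals. The unknown table is nonnegative, vanishes outside the specified cells, and has the given totals. Each specified cell is observed with independent Gaussian noise of the same variance.

**Corollary 5 (Two-Way Tables).** *An efficient estimator of ratio $\rho(\cdot)$ for table models, as a function of the number of cells, gives one of ratio $\rho(2m)$ for networks with no edge from the source to the sink. Hence Theorem 3 and Corollary 7 also hold for table models.*

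## 5 Larger Gaps from Planted Subgraphs

The encoding behind Theorem 2 is very redundant, which limits the number of stages. A random graph allows many more.

**Definition 4 (Planted Dense Subgraph).** In $\mathrm{PDS}(n,d,k,D)$, the null distribution is the random graph $G(n,d/n)$. The planted distribution starts from the same graph and puts each vertex in a hidden set independently with probability $k/n$. It then adds each pair inside that set as an edge independently with probability $D/k$.

**Theorem 6 (Reduction from Planted Dense Subgraph).** *Let $d,k,D,T$ be positive integer functions of $n$, computable in time polynomial in $n$, such that for all large $n$*
$$\log^3 n\le D\le k\le n^{1/3},\qquad 2\le T\le\log k,\qquad T\Big(\log d+\sqrt{T\log k}\Big)\le\frac{\log n}{20}.\tag{1}$$
*Suppose an efficient estimator has ratio $\rho$ with $\rho(n^4)\le T/2000$ for all large $n$. Then a randomized polynomial-time algorithm accepts the null distribution with probability $o(1)$ and the planted distribution with probability at least $0.9-o(1)$.*

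The log-density principle of [4] predicts that detection is hard when $\log D/\log k$ is below $\log d/\log n$. When these two ratios are constants, this is the dense-versus-random conjecture [9], which is supported by low-degree lower bounds [10]. Theorem 6 with $d=n^\alpha$ and small $\alpha$ then gives a second proof that no constant ratio is possible.

For a growing gap we need the same prediction at parameters where both ratios tend to zero. We do not know how to derive it from the conjecture for constant ratios, so we state it separately.

**Hypothesis 1 (Sparse Planted Dense Subgraph).** Let
$$d=\big\lceil e^{\sqrt{\log n}}\big\rceil,\qquad k=\big\lceil e^{\sqrt{\log n}\,(\log\log n)^2}\big\rceil,\qquad D=\lceil\log^3n\rceil .$$
No randomized polynomial-time algorithm distinguishes the two distributions of $\mathrm{PDS}(n,d,k,D)$ with advantage bounded away from zero.

Here $\log D/\log k=o(\log d/\log n)$, so these parameters lie well inside the region predicted to be hard.

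**Corollary 7 (Polylogarithmic Gap).** *Under Hypothesis 1, no efficient estimator has ratio $o\big(\sqrt{\log m}/(\log\log m)^{2/3}\big)$.*

## 6 Future Research Directions

Three questions remain. First, our networks need capacities, or equivalently prescribed totals at many nodes. We do not settle Problem 1 for networks whose only upper bound is on the total flow from a single source.

Second, the gap under rETH is much smaller than the gap under Hypothesis 1. It would be interesting to obtain a power of $\log m$ from a worst-case assumption.

Third, our estimator receives the network as part of its input. The lower bounds do not apply if unlimited preprocessing of the network is allowed before the data arrive.

## 7 Conclusion

Efficient minimax denoising is possible on every tree, but under rETH it is impossible on capacitated networks and on two-way tables with known margins and structural zeros. A feasible estimate is always easy to compute in these models. An optimally accurate one requires locating the directions in which feasible flows can be large, and those directions can encode a hard search problem.

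## Appendix A: Hardness of Minimax Flow Denoising

### A.1 From Estimators to Tests

**Proof of Lemma 1.** Part 1 holds because $\tilde\theta$ is a flow.

For part 2, projecting $Y$ onto $\mathcal V$ has risk at most $\eta+\sigma^2\dim\mathcal V$, so $R^*\le2\eta$. By Markov's inequality, $\|\hat\theta-\theta\|^2\le20\rho\eta$ with probability at least $0.9$. Projection onto the convex set $K(\mathcal N)$ does not increase the distance to $\theta$. On this event,
$$\|\tilde\theta\|\ge(\sqrt{32}-\sqrt{20})\sqrt{\rho\eta}>\sqrt\eta .\qquad\square$$

### A.2 Hiding a Flow in a Network

**Proof of Theorem 2.** The proof has seven steps.

**Step 1: Parameters.** Put $b=\lceil T^{1.1}\rceil$ and $h_0=\lceil N/b\rceil$. Divide the variables into $b$ blocks of size at most $h_0$. Assign each clause to one ordered triple of blocks that contains its variables, with repetitions allowed in a triple.

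Split the clauses of each triple into as few groups of size at most $h_0$ as possible, keeping one empty group if the triple has no clauses. The number $\gamma$ of groups satisfies $b^3\le\gamma\le b^3+Cb$.

Let $s=4\gamma$, and let $h$ be the least multiple of $s$ that is at least $h_0$. Choose a prime $q\in[sT^3,2sT^3]$, and put
$$\mathbb F=\mathbb F_q,\qquad L=2T^2q^T,\qquad Q=sT^2L^s .$$
Then $s=O(T^{3.3})$ and $T\log Q=O(T^{5.3}\log T)=o(\log N)$. Also $h\le N/b+s+1$. Hence, for large $N$,
$$Q^T=N^{o(1)},\qquad q^{hT}=2^{o(N)},\qquad q\le Q\le q^{h/s}.\tag{2}$$

**Step 2: Encoding the formula.** Pad each block to length $h$. For $X=(X_1,\dots,X_b)\in(\mathbb F^h)^b$, let $X^{(i)}\in\mathbb F^{3h}$ be the three blocks belonging to group $i$.

Define a map $f_i:\mathbb F^{3h}\to\mathbb F^{4h}$ of degree at most three, with the following coordinates:

- $z^2-z$ for each coordinate $z$ that is a variable, and $z$ for each padding coordinate $z$;
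- for each clause of the group, the product of one minus each of its literals;
- zero in the remaining positions.

Every block occurs in some group. Thus $f_i(X^{(i)})=0$ for all $i$ exactly when $X$ is a satisfying Boolean assignment padded with zeros.

Choose distinct $\alpha_1,\dots,\alpha_\gamma\in\mathbb F$. Let $\lambda_i$ be their Lagrange basis polynomials, and let $\zeta(y)=\prod_i(y-\alpha_i)$. Define
$$p_X(y)=\sum_i\lambda_i(y)X^{(i)},\qquad f(y,p)=\sum_i\lambda_i(y)f_i(p).$$

A *message* consists of $X$ and a polynomial $v(y)$ of degree less than $3\gamma$ with coefficients in $\mathbb F^{4h}$. It is *valid* if
$$f(y,p_X(y))=\zeta(y)v(y)\tag{3}$$
as polynomials. Both sides have degree less than $s$.

The left side of (3) has degree at most $4\gamma-4$ and equals $f_i(X^{(i)})$ at $\alpha_i$. So each satisfying $X$ has exactly one valid message, and no other $X$ has any. If $\varphi$ is satisfiable, call the unique valid message $M^*$.

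Write a message as a matrix $M\in\mathbb F^{r\times h}$ with $r=b+12\gamma$. Its lines are the blocks of $X$ and the length-$h$ parts of the coefficients of $v$. Then
$$(p_X(y),v(y))=A_yM\in\mathbb F^{7\times h}$$
for an explicit matrix $A_y\in\mathbb F^{7\times r}$.

The stack of the matrices $A_y$ over any $s$ distinct points has rank $r$. Indeed, if $p_X$ and $v$ vanish at $s$ points, they vanish identically, and then $X=0$.

**Step 3: Rows and columns.** Identify $\mathbb F^{h/s}$ with the field of size $q^{h/s}$, and choose a set $J$ of $Q$ of its elements. For $j\in J$, let $H_j\in\mathbb F^{h\times(h/s)}$ represent the $\mathbb F$-linear map
$$z=(z_0,\dots,z_{s-1})\ \longmapsto\ zH_j=\sum_{i=0}^{s-1}z_i\,j^i .$$
If $z\ne0$, then $zH_j=0$ for fewer than $s$ indices $j$.

We use the following terms.

- A *row* with index $y\in\mathbb F$ is a pair $(y,R)$, where $R=(p,v)\in\mathbb F^{7\times h}$ satisfies $f(y,p)=\zeta(y)v$.
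- A *column* with index $j\in J$ is a pair $(j,B)$ with $B\in\mathbb F^{r\times(h/s)}$.
- The row and the column are *compatible* if $A_yB=RH_j$.

Since $r\le13\gamma$, each index has at most $q^{7h}$ rows or columns.

If $\varphi$ is satisfiable, the rows $(y,A_yM^*)$ and the columns $(j,M^*H_j)$ are called *planted*. Otherwise nothing is planted. Every planted row is compatible with every planted column. We need two further facts.

**(P1)** *Fix $s$ rows with distinct indices, not all planted. Fewer than $s$ indices $j$ have a column compatible with all of them.*

Stack the rows into a matrix $R$ and the corresponding $A_y$ into a matrix $A$. If $R=AM$ for some $M$, then (3) holds at $s$ points and hence identically. This gives $M=M^*$, so all the rows are planted, contrary to assumption.

Therefore some vector $a$ satisfies $aA=0$ and $aR\ne0$. A column $(j,B)$ compatible with all the rows has $AB=RH_j$, so $(aR)H_j=0$. This holds for fewer than $s$ indices.

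**(P2)** *A column compatible with $s$ distinct planted rows is planted.*

In this case $AB=AM^*H_j$, and $A$ has full column rank.

**Step 4: The network.** For $0\le t\le T$, a *gate at stage $t$* is specified by a list of $T$ slots. Slots $1,\dots,t$ hold columns and slots $t+1,\dots,T$ hold rows. Every column in the list must be compatible with every row in the list. A gate is *planted* if all its entries are planted.

Put $k_t=Q^tq^{T-t}$. Each gate at stage $t$ is realized as a directed path of $k_t$ edges, each of capacity $1/k_t$. The gates are connected as follows.

1. The source has an edge to each gate at stage $0$.
2. Each gate $w$ at stage $t\ge1$ has $q$ *ports* $(w,y)$, one for each $y\in\mathbb F$. A port is a node with an edge of capacity $1/(qk_t)$ to the start of $w$.
3. A gate $u$ at stage $t-1$ has an edge to the port $(w,y)$ if $u$ and $w$ agree outside slot $t$, and the row in slot $t$ of $u$ has index $y$ and is compatible with the column in slot $t$ of $w$.
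4. Each gate at stage $T$ has an edge to a *collector* node determined by its column indices $(j_1,\dots,j_T)$. Each collector has an edge of capacity $Q^{-T}$ to the sink.

All unspecified capacities are $q^{-T}$. There are at most $(T+1)(Qq^{7h})^T$ gates, so by (2) the network can be built in time $2^{o(N)}$.

A source–sink path visits one gate at each stage. Along the path, slot $t$ holds one fixed row before stage $t$ and one fixed column from stage $t$ on.

For any path decomposition $\mu$ of a flow, the collectors ensure that
$$\mu\{\text{paths with column indices }(j_1,\dots,j_T)\}\le Q^{-T}\quad\text{for every }(j_1,\dots,j_T)\in J^T.\tag{4}$$
In particular, $\mu$ has total mass at most one.

**Step 5: The planted flow.** Suppose $\varphi$ is satisfiable. Each choice of $(y_1,\dots,y_T)\in\mathbb F^T$ and $(j_1,\dots,j_T)\in J^T$ determines one path through planted gates. Give each such path mass $(qQ)^{-T}$, and call the result $\theta^*$.

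There are $k_t$ planted gates at stage $t$, and each carries $1/k_t$. Each of their ports carries $1/(qk_t)$, and each collector carries $Q^{-T}$. Every other edge carries at most $q^{-T}$. So $\theta^*$ is a flow.

The gates of stage $t$ contribute $k_t\cdot k_t\cdot k_t^{-2}=1$ to $\|\theta^*\|^2$. The planted gates therefore contribute $T+1$ in total.

**Step 6: Little flow concentrates twice on unplanted gates.** Now let $\varphi$ be satisfiable or not. Fix any flow $x$ with decomposition $\mu$, and write $x_w$ for the flow through a gate $w$. Call a gate $w$ at stage $t$ *suspect* if it is not planted and $x_w\ge1/(Tk_t)$.

Fix stages $t<t'$. Let $\mathcal P$ be the set of paths whose gates at both stages are suspect. We claim that
$$\mu(\mathcal P)\le 2/T^2.\tag{5}$$

Consider a prefix $\pi\in J^t$. By (4), the stage-$t$ gates with column indices $\pi$ carry at most $Q^{-t}$ in total. So at most $Tq^{T-t}$ of them are suspect. Let $\mathcal R(\pi)$ consist of all rows in these suspect gates, together with all planted rows. Then
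$$|\mathcal R(\pi)|\le T^2q^T+q\le L.$$

Call $j\in J$ *bad for $\pi$* if some column of index $j$ is compatible with $s$ rows of $\mathcal R(\pi)$ that have distinct indices and are not all planted. By (P1), at most $sL^s=Q/T^2$ indices are bad for $\pi$. By (4), the paths on which $j_{t'}$ is bad for $(j_1,\dots,j_t)$ have mass at most $1/T^2$.

Now let $w$ be a suspect gate at stage $t'$. Let $\pi$ be its first $t$ column indices, and suppose its index $j_{t'}$ is not bad for $\pi$. We show that the paths of $\mathcal P$ enter $w$ through fewer than $s$ ports.

Suppose not, and choose $s$ paths of $\mathcal P$ that enter $w$ through different ports. The rows they hold in slot $t'$ have three properties.

- They have distinct indices, because the ports differ.
- They belong to $\mathcal R(\pi)$, because they are already present in the suspect gates at stage $t$.
- They are compatible with every column of $w$. For slots before $t'$, this is the compatibility condition inside the gate at stage $t'-1$. For slot $t'$, it is the condition on the edge into the port.

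Since $j_{t'}$ is not bad, these $s$ rows are all planted. If $\varphi$ is unsatisfiable, this is already a contradiction. Otherwise (P2) shows that every column of $w$ is planted.

Next take any row of $w$. It is also present at stage $t$ on the chosen paths, so it belongs to $\mathcal R(\pi)$. It is compatible with the planted column in slot $t'$. So are any $s-1$ planted rows with other indices. Since $j_{t'}$ is not bad, this row is planted too. Hence $w$ is planted, which contradicts its being suspect.

The port capacities now bound the mass of $\mathcal P$ through $w$ by
$$\frac{s}{qk_{t'}}\le\frac{sT}{q}\,x_w\le\frac{x_w}{T^2}.$$
The gates of stage $t'$ carry at most one unit in total. Summing over $w$ and adding the paths with bad indices proves (5).

**Step 7: The norm outside the planted gates.** A gate $w$ at stage $t$ contributes $(k_tx_w)\,x_w$ to $\|x\|^2$, and $k_tx_w\le1$.

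*Unplanted gates that are not suspect* have $k_tx_w<1/T$. Together they contribute at most $(T+1)/T\le2$.

*Suspect gates* contribute at most $\int\nu\,d\mu$, where $\nu$ counts the suspect gates on a path. Since $\nu\le1+\binom\nu2$, inequality (5) bounds this by
$$1+\binom{T+1}2\frac2{T^2}\le3 .$$

*Edges outside the gates* each carry at most $q^{-T}$, and every path uses $2T+3$ of them. They contribute at most $(2T+3)q^{-T}\le1$.

Thus $x$ has squared norm at most $6$ outside the planted gates. If $\varphi$ is unsatisfiable, this is part 1 of the theorem.

Otherwise let $\mathcal V$ be the span of the indicator vectors of the planted gates. Its dimension is at most $\Delta:=(T+1)Q^T=N^{o(1)}$. A flow is constant along each gate, so it is within squared distance $6$ of $\mathcal V$. With Step 5, this also gives $T+1\le\|\theta^*\|^2\le T+7$. $\square$

### A.3 Hardness of Estimation

We use two published results.

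- *Isolation* [7]. If 3-SAT with the promise of at most one satisfying assignment has randomized $O(2^{\varepsilon N})$-time algorithms for every $\varepsilon>0$, then so does 3-SAT.
- *Sparsification* [13]. For every $\varepsilon>0$ there is a constant $C$ such that any 3-CNF formula can be rewritten, in time $2^{\varepsilon N}\mathrm{poly}(N)$, as an equivalent disjunction of at most $2^{\varepsilon N}$ 3-CNF formulas on the same variables, each with at most $CN$ clauses.

If the original formula has at most one solution, so does each formula in the disjunction. To contradict rETH, it therefore suffices to decide the formulas of Theorem 2, for every fixed $C$, in randomized time $2^{o(N)}$ without ever accepting an unsatisfiable one.

**Proof of Theorem 3.** Suppose an efficient estimator has ratio $O((\log\log m)^{1/6})$. Build the network of Theorem 2, and set $\eta=6$ and $\sigma^2=1/\Delta$. Put $\Lambda=(T+7)\Delta=N^{o(1)}$.

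Run Algorithm 1 on $\lceil10e^\Lambda\rceil$ independent samples $Y\sim N(0,\sigma^2I)$. Declare $\varphi$ satisfiable if any run accepts. The total time is $2^{o(N)}$. If $\varphi$ is unsatisfiable, no run accepts, by part 1 of Lemma 1.

Suppose $\varphi$ is satisfiable. Since $m=2^{o(N)}$, we have $\rho(m)=O((\log N)^{1/6})=o(T)$. So $\|\theta^*\|^2\ge32\rho(m)\eta$ for large $N$.

Let $P_\theta$ denote the joint law of $Y\sim N(\theta,\sigma^2I)$ and the estimator's random bits. Part 2 of Lemma 1 gives $P_{\theta^*}(\text{accept})\ge0.9$. By the Cauchy–Schwarz inequality,
$$0.81\le P_0(\text{accept})\cdot\mathbb E_0\Big[\Big(\frac{dP_{\theta^*}}{dP_0}\Big)^2\Big]=P_0(\text{accept})\,e^{\|\theta^*\|^2/\sigma^2}\le P_0(\text{accept})\,e^{\Lambda}.$$

Sampling each input to total variation error $e^{-\Lambda}/10$ costs only a factor polynomial in $\Lambda$. Each run then accepts with probability at least $0.7e^{-\Lambda}$. Some run accepts with probability at least $1-e^{-7}$, which contradicts rETH. $\square$

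**Proof of Corollary 4.** Use the same network with $\sigma=T+7$. If $\varphi$ is unsatisfiable, the zero estimator gives $R^*\le6$.

Otherwise the laws of $Y$ at $0$ and at $\theta^*$ have total variation distance at most $\|\theta^*\|/(2\sigma)\le1/2$. Le Cam's two-point bound gives
$$R^*\ge\frac{\|\theta^*\|^2}{8}\cdot\frac12\ge\frac{T+1}{16}.$$
An approximation within a factor $O((\log\log m)^{1/6})=o(T)$ separates the two cases in time $2^{o(N)}$. $\square$

### A.4 Relationship to Tables with Known Margins

**Proof of Corollary 5.** We use the standard passage from capacities to margins. Identify the source with the sink, so that conservation holds at every node. This creates no loops.

Form a table with one row per edge and one column per node. Row $e$ has two cells. The cell in the column of the head of $e$ holds $x_e$, and the cell in the column of its tail holds $c_e-x_e$. Give row $e$ the total $c_e$, and give each column the total capacity leaving its node. The nonnegative tables with these totals correspond exactly to the flows.

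From the observation $Y_e$ and a fresh standard normal $\xi_e$, form
$$Y_e+\sigma\xi_e\qquad\text{and}\qquad c_e-Y_e+\sigma\xi_e .$$
These are independent observations of the two cells, each with variance $2\sigma^2$, and they determine $Y_e$. So the table model has minimax risk at most $2R^*(\mathcal N,\sigma)$.

Conversely, cell estimates $(a_e,a'_e)$ give the flow estimate $(a_e+c_e-a'_e)/2$. Its squared error is at most half that of the table estimate. The ratio is therefore preserved. Neither of our constructions has an edge from the source to the sink. $\square$

## Appendix B: Larger Gaps from Planted Subgraphs

**Proof of Theorem 6.** The proof has six steps. Throughout, $n$ is large. Put
$$p=\frac dn,\quad M=\Big\lceil e^{T/2+2\sqrt{T\log k}}\Big\rceil,\quad n'=T\Big\lfloor\frac{Mn}{2T}\Big\rfloor,\quad \beta=\frac k{Mn},\quad \kappa=\frac{\beta n'}T .$$
Condition (1) implies
$$T^2\le\frac{\log n}{20},\qquad d\le n^{1/40},\qquad Md\le2n^{1/(8T)},\qquad \frac k{3T}\le\kappa\le\frac k{2T}.\tag{6}$$

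**Step 1: Attaching Gaussian scores to the graph.** Let $f_0$ and $f_1$ be the densities of $N(0,1/T)$ and $N(1,1/T)$, and let $\tilde f=\min\{f_1,Mf_0\}$.

Create $n'$ new vertices. Independently for each vertex $v$, draw a score $S_v\sim f_0$ and mark $v$ with probability $\tilde f(S_v)/(Mf_0(S_v))$. Identify the marked vertices, in order, with the first vertices of the input graph, and copy the edges between them. Join every other pair independently with probability $p$.

The expected number of marks is at most $n/2$, so more than $n$ marks occur with probability $o(1)$. In that case we reject. For the analysis we may therefore treat the input as having an unlimited supply of vertices.

Under the null distribution the new graph is $G(n',p)$, and we define the *core* to be empty. Under the planted distribution, the core consists of the marked vertices that belong to the hidden set. Given the scores and the core, the new graph is a *background* graph $G(n',p)$ together with *extra* edges inside the core, each present with probability $D/k$.

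In the planted case the pairs (core membership, score) are independent across vertices. Their density is $\beta\tilde f$ on the core and $f_0-\beta\tilde f$ off it. We compare this with the *ideal* law, whose densities are $\beta f_1$ and $(1-\beta)f_0$.

Under $f_1$, the variable $\log(f_1/f_0)$ has law $N(T/2,T)$. Hence $\int(f_1-\tilde f)\le k^{-2}$. Also $\int\tilde f^2/f_0\le M$. Using $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/b\}$, the squared Hellinger distance at one vertex is at most
$$\beta k^{-2}+\frac{\beta^2}{1-\beta}\int\frac{(f_0-\tilde f)^2}{f_0}\le\beta k^{-2}+4\beta^2M .$$
Since $\beta n'\le k/2$, the sum over all vertices is at most $1/(2k)+2k^2/n=o(1)$.

At a cost of $o(1)$ in probability we may thus assume the ideal law. Under it, given the core and all edges, the scores are independent with
$$S_v\sim N(\mathbf 1\{v\in\text{core}\},\,1/T).$$

**Step 2: The network.** Divide the $n'$ vertices into $T$ equal layers, fixed in advance. Put $\ell=Tn^2$, $\sigma=n$ and $\eta=27\ell\kappa$.

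1. Each vertex becomes a gate, which is a path of $\ell$ edges of capacity one.
2. Each graph edge between consecutive layers becomes a *link* of capacity $1/T^2$, from the end of the earlier gate to the start of the later one.
3. Each layer has an inlet node with a unit-capacity edge to each of its gates, and an outlet node with a unit-capacity edge from each of them.
4. The source is joined to every inlet, and every outlet to the sink. These edges have capacity $2\kappa/T$, except that those of the first inlet and the last outlet have capacity $2\kappa$.

By (6), the network has at most $n^4$ edges. Every flow has total value at most $4\kappa$. A path uses at most $T+3$ edges outside the gates, so these edges contribute at most
$$(T+3)(4\kappa)^2\le5k^2\le\ell\kappa\tag{7}$$
to the squared norm of any flow.

**Step 3: Properties of the random graph.** The following properties hold with probability $1-o(1)$.

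**(a)** *Every set of $i\le\sqrt n$ vertices spans at most $(1+\frac1{2T})i$ background edges.*

By (6), $n'p\le n^{1/(8T)}$ and $2ip\le n^{-1/3}$. A union bound shows that the failure probability is at most
$$\sum_{i\le\sqrt n}\Big(\frac{en'}i\Big)^i(2ip)^{(1+1/(2T))i}\le\sum_{i\ge1}\big(2e\,n^{-1/(24T)}\big)^i=o(1).$$

**(b)** *In the planted case, each layer has between $\kappa-\kappa/T$ and $\kappa+\kappa/T$ core vertices.*

Chebyshev's inequality bounds the failure probability by $T^3/\kappa\le3(\log k)^4/k=o(1)$.

Given (b), select the first $\kappa_0=\lceil\kappa-\kappa/T\rceil$ core vertices in each layer.

**(c)** *In the planted case, the selected sets of any two consecutive layers are joined by $T^2$ edge-disjoint perfect matchings.*

Give each extra edge one of $T^2$ colours uniformly at random. Between two selected sets, each colour forms a random bipartite graph with expected degree
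$$\frac{\kappa_0D}{kT^2}\ge\frac D{6T^3}\ge(\log n)^{3/2}.$$
If it has no perfect matching, Hall's theorem gives sets of sizes $i$ and $\kappa_0-i+1$ on opposite sides with no edge between them, for some $1\le i\le(\kappa_0+1)/2$. This has probability at most
$$2\sum_{i\ge1}\kappa_0^{2i}e^{-i(\log n)^{3/2}/2}=n^{-\omega(1)}.$$
A union bound over the colours and layers proves (c).

**Step 4: The norm outside the core.** Assume (a), and assume (b) in the planted case. Fix any flow $x$, and write $x_v\le1$ for the flow through gate $v$.

Call $v$ *heavy* if $x_v\ge1/T$, and let $W$ consist of the heavy vertices and the core. Each layer carries at most $4\kappa$, so
$$|W|\le4\kappa T^2+2\kappa T\le6\kappa T^2 .$$

Let $F$ be the set of links that leave a heavy vertex outside the core and whose head either lies in $W$ or can reach $W$ along links. We claim that $|F|\le3|W|$.

Suppose not, and take $F'\subseteq F$ of size $3|W|+1$. For every vertex outside $W$ that can reach $W$, fix one outgoing link that starts a route to $W$. From the head of each link in $F'$, follow these fixed links until $W$ is reached. Let $I$ be the set of vertices outside $W$ that are visited. Then $|I|\le T|F'|$, and so $|W\cup I|\le\sqrt n$.

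The set $W\cup I$ spans the links of $F'$ and one further link for each vertex of $I$. Each of these links has its tail outside the core, so it is a background edge. By (a),
$$|F'|+|I|\le\Big(1+\frac1{2T}\Big)(|W|+|I|).$$
It follows that $|F'|\le\frac54|W|+\frac12|F'|$, which contradicts the choice of $F'$. This proves the claim.

Decompose $x$ into paths. On each path, every visit to a heavy vertex outside the core, except the last such visit, is followed by a link of $F$. Therefore
$$\sum_{v\text{ heavy},\ v\notin\text{core}}x_v^2\ \le\ 4\kappa+\frac{|F|}{T^2}\ \le\ 22\kappa .$$
The vertices that are not heavy satisfy $\sum x_v^2\le\frac1T\cdot4\kappa T=4\kappa$. Multiplying by $\ell$ and adding (7), the squared norm of $x$ outside the core gates is at most $27\ell\kappa=\eta$.

In the null case, every flow therefore has squared norm at most $\eta$. In the planted case, every flow is within squared distance $\eta$ of the span $\mathcal V$ of the indicators of the core gates, and
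$$\sigma^2\dim\mathcal V\le\frac\ell T\cdot2\kappa T\le\eta .$$

**Step 5: The planted flow.** Assume (b) and (c). Send one unit through each selected vertex. These units enter at the first inlet, cross between layers with $1/T^2$ on each edge of the matchings in (c), and leave at the last outlet.

Each layer has at most $2\kappa/T$ other core vertices. Send one unit through each of them, from the inlet of its layer to the outlet of its layer.

All capacities are respected. The resulting flow $\theta$ equals one on the core gates and zero on all other gates. Since $\rho(m)\le\rho(n^4)\le T/2000$,
$$\|\theta\|^2\ge\ell T\kappa/2\ge32\rho(m)\eta .$$

**Step 6: The data and the test.** For each gate $v$, draw independent standard normals $\xi_1,\dots,\xi_\ell$ with average $\bar\xi$. Give the $i$-th edge of the gate the observation $S_v+\sigma(\xi_i-\bar\xi)$. Since $\sigma^2/\ell=1/T$, under the ideal law these observations are independent $N(\theta_e,\sigma^2)$ variables, given the network and $\theta$.

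Give every edge outside the gates an independent $N(0,\sigma^2)$ observation. By (7), the law of the resulting vector $Y$ is within total variation distance $\sqrt5\,k/(2n)=o(1)$ of $N(\theta,\sigma^2I)$.

Run Algorithm 1 on $(\mathcal N,\sigma^2,\eta,Y)$. The whole procedure takes polynomial time. By Step 4 and part 1 of Lemma 1, it accepts the null distribution with probability $o(1)$. By Steps 4 and 5 and part 2 of Lemma 1, it accepts the planted distribution with probability at least $0.9-o(1)$. $\square$

**Proof of Corollary 7.** Take $d,k,D$ from Hypothesis 1, and put
$$T=\Big\lfloor\frac{\sqrt{\log n}}{20(\log\log n)^{2/3}}\Big\rfloor .$$
Then $T\log d=o(\log n)$ and $T\sqrt{T\log k}\le(20^{-3/2}+o(1))\log n$, so (1) holds for large $n$.

A ratio of the order stated in the corollary satisfies $\rho(n^4)=o(T)$. Theorem 6 then gives a polynomial-time test with advantage $0.9-o(1)$, contrary to Hypothesis 1. $\square$
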